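# Minimax Generalization Bounds for Inductive Matrix Completion at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the completion of a rank-$r$ matrix with $d$-dimensional side information from $N$ uniformly sampled entries with $\sigma$-subgaussian noise. For nuclear norm regularized least squares, Ledent et al. (2023) gave a generalization bound of order $\sigma d^2/\sqrt N$, valid from about $r^2d$ samples. For the same estimator we prove a bound with three properties: (1) its leading term is the minimax rate $\sigma\sqrt{rd/N}$, with no logarithm; (2) it holds from $\widetilde O(rd)$ samples, at every noise level and for every spectrum of the ground truth; and (3) it does not depend on the size of the matrix. It covers all Lipschitz losses and yields a $1/N$ rate for the truncated squared error. We also show that the root mean squared error of this estimator can be larger by a factor $d^{1/2-o(1)}$, in contrast with ordinary matrix completion. A refinement by logarithmically many convex programs attains the minimax rate in that metric too.

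## 1 Introduction

Matrix completion (MC) asks for the entries of a low-rank matrix $R\in\mathbb R^{m\times n}$, given observations $o_1,\dots,o_N$ at random positions $z_1,\dots,z_N$. In *inductive matrix completion* (IMC), the rows and columns carry features, collected in $X\in\mathbb R^{m\times a}$ and $Y\in\mathbb R^{n\times b}$. The usual predictor is $\widehat R=X\widehat MY^\top$, where $\widehat M$ solves

$$\min_{M\in\mathbb R^{a\times b}}\ \frac1{2N}\sum_{k=1}^N\big(o_k-[XMY^\top]_{z_k}\big)^2+\lambda\|M\|_*.\tag{1}$$

*Exact recovery* results concern noiseless data and the limiting problem

$$\min\|M\|_*\quad\text{subject to}\quad[XMY^\top]_{z_k}=o_k\ \text{ for all }k.\tag{2}$$

*Approximate recovery* results allow noise, but those based on uniform convergence do not improve as the noise vanishes.

Ledent, Alves, Lei, Guermeur and Kloft (2023) connected the two regimes. Let $\mu$ be an incoherence constant and $\sigma_0^{-1}$ the condition number of the features. Their main theorem bounds the error of (1) under a Lipschitz loss by

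$$\widetilde O\Big(\mu\,\sigma_0^{-2}\sigma\sqrt{a^3b/N}\Big)\qquad\text{once}\qquad N\ge\widetilde O\big(\mu^5\sigma_0^{-4}r^2(a+b)\big).\tag{3}$$

They ask whether $a^3b$ can be reduced to the scale of the exact recovery threshold, and whether a $1/N$ rate is possible. With $d=\max(a,b)$, our contributions are as follows.

1. We replace $a^3b$ by $rd$ and make the threshold linear in $r$ (Theorem 2). The leading term contains no logarithm and no incoherence constant. The truncated squared error decays like $1/N$.
2. We show that the corresponding statement for the root mean squared error (RMSE) is false, even at rank one with Gaussian noise (Theorem 3).
3. We refine (1) into an estimator with minimax RMSE from $\widetilde O(rd)$ samples (Theorem 4). The best previous guarantee we know of (Yang and Ma 2026) is quadratic in $r$, depends on the condition number of $R$, and requires small noise.
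4. We show that the rate is optimal and that (2) needs the factor $\sigma_0^{-4}$ in the threshold (Proposition 5).

## 2 Related work

**Exact recovery with the nuclear norm:** Gross (2011) introduced the golfing construction of dual certificates, and Recht (2011) applied it to MC. Xu, Jin and Zhou (2013) treated orthonormal side information. Chen (2015) removed the joint incoherence assumption, with and without side information, by tracking row and column norms. For MC, Ding and Chen (2020) reached $O(\mu rn\log(\mu r)\log n)$ samples. Hariri (2026) removed the factor $\log(\mu r)$; see also Yan et al. (2026).

**Perturbed exact recovery with the nuclear norm:** The MC bound of Candès and Plan (2010) loses a dimensional factor, and Krahmer and Stöger (2021) showed that such a loss can occur under adversarial noise. Under random noise, Chen et al. (2020) proved the optimal RMSE for bounded rank and condition number. Their row-by-row leave-one-out argument does not cover side information, and Theorem 3 shows that its conclusion fails there.

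**Perturbed exact recovery for other algorithms:** Chen, Li and Ma (2022) analyze nonconvex IMC at sample sizes comparable to those of MC. Yang and Ma (2026) analyze projected gradient descent under Bernoulli sampling. In the notation of Section 3, with $n\ge m$ and $\kappa$ the condition number of $R$, they need $N\gtrsim\kappa^2\mu_0\mu_1^2r^2d\log n$ and noise that is small relative to the least nonzero singular value. Their RMSE is $O(\kappa^{3/2}\sigma\sqrt{\mu_0rd\log n/N})$.

**Approximate recovery results:** The IMC bounds of Chiang, Hsieh and Dhillon (2015) and Ledent et al. (2021) do not vanish with $\sigma$. The same is true of MC bounds under entrywise constraints, such as Negahban and Wainwright (2012) and the logarithm-free bounds of Liu and Weng (2024).

## 3 Notation and setting

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms. The entry $z=(i,j)$ is uniform on $[m]\times[n]$, and $|F|_q=(\mathbb E|F_z|^q)^{1/q}$. Thus $|\widehat R-R|_1$ is the mean absolute error and $|\widehat R-R|_2$ is the RMSE. The letter $C$ denotes absolute constants that may change between occurrences, and $C_0$ is a fixed, sufficiently large one.

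The matrices $X,Y$ have full column rank, and $d\ge2$. Put $\Sigma_1=(X^\top X/m)^{1/2}$ and $\Sigma_2=(Y^\top Y/n)^{1/2}$. We scale $X,Y$ so that $\|\Sigma_1\|=\|\Sigma_2\|=1$, and let $\sigma_0$ be the least eigenvalue of the two matrices. The *whitened features*

$$x_i=\Sigma_1^{-1}X^\top e_i,\qquad y_j=\Sigma_2^{-1}Y^\top e_j$$

satisfy $\mathbb Ex_ix_i^\top=I$ and $\mathbb Ey_jy_j^\top=I$.

**Assumption 1 (Realizability).** $R=XM_*Y^\top$, where $M_*$ has rank $r\ge1$.

Let $U,V$ hold the $r$ left and right singular vectors of $M_*$. Put $B_*=\Sigma_1M_*\Sigma_2$, so that $R_{ij}=x_i^\top B_*y_j$. Let $P_*,Q_*$ be the orthogonal projections onto the column and row spaces of $B_*$.

**Assumption 2 (Subgaussian noise).** We have $o_k=R_{z_k}+\zeta_k$, where the pairs $(z_k,\zeta_k)$ are i.i.d., $z_k=(i_k,j_k)$ is uniform, and $\mathbb E[e^{t\zeta_k}\mid z_k]\le e^{t^2\sigma^2/2}$ for all $t$.

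**Assumption 3 (Incoherence).** For all $i,j$,

$$\|x_i\|^2,\ \|y_j\|^2\le D:=\mu_0d,\qquad\|P_*x_i\|^2,\ \|Q_*y_j\|^2\le K:=\mu_1r.$$

Necessarily $\mu_0,\mu_1\ge1$, and we may assume $K\le D$.

These are the usual incoherence conditions on the features and on $R$. The main text of Ledent et al. (2023) instead bounds the entries of $X,Y,U,V$ separately. That alone does not suffice: with Hadamard features it allows $R$ to have a single nonzero entry. Their proofs use the incoherence of $R$ through the lemmas of Xu et al. (2013).

The conditioning of the features enters our bounds through $\Gamma=\Sigma_1^{-1}UV^\top\Sigma_2^{-1}$ and the numbers

$$s=\|\Gamma\|_F,\qquad\omega=\max_{i,j}\max\Big\{1,\ \frac{\|\Gamma^\top x_i\|}{\sqrt K},\ \frac{\|\Gamma y_j\|}{\sqrt K},\ \frac{|x_i^\top\Gamma y_j|}{K}\Big\}.$$

We always have $\sqrt r\le s\le\sigma_0^{-2}\sqrt r$. Moreover, $\omega\le\sigma_0^{-2}$ under either of two conditions used in the supplement of Ledent et al. (2023):

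- the joint bound $|x_i^\top\Gamma y_j|\le\sigma_0^{-2}\sqrt K$;
- the separate bounds $\|U^\top\Sigma_1^{-1}x_i\|,\ \|V^\top\Sigma_2^{-1}y_j\|\le\sigma_0^{-1}\sqrt K$.

One can also whiten the features before solving (1). Then $\sigma_0=\omega=1$ and $s=\sqrt r$.

**Sample size and rate:** Fix $\delta\in(0,1/2]$ and put

$$L=\log(2D/\delta),\qquad\rho_N=\sqrt{\frac{d+L}N}+\frac{DL^2}N.$$

Our threshold is

$$N\ge C_0\,\omega^2\mu_0\mu_1\,rd\,L\log(2\mu_1r).\tag{4}$$

## 4 Main results

Assumptions 1–3 are in force throughout.

### 4.1 Exact recovery

**Theorem 1.** *If there is no noise and (4) holds, then with probability at least $1-\delta$ the unique solution of (2) is $M_*$.*

**Remark:** For whitened features this is known up to logarithmic factors (Chen 2015). The present version allows any conditioning and does not involve $m$ or $n$.

### 4.2 Approximate recovery at every noise level

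The following is our main result.

**Theorem 2.** *Assume (4). Fix $\tau>0$ and $\lambda>0$ with $\lambda\ge C_0\sigma\rho_N$. With probability at least $1-\delta$, every solution of (1) satisfies*

$$|\widehat R-R|_1\le C\lambda s,\tag{5}$$

$$\mathbb E_z\min\big\{(\widehat R-R)_z^2,\ \tau|(\widehat R-R)_z|\big\}\le C\lambda s\Big(\lambda s+\tau\omega\sqrt{KDL/N}\Big).\tag{6}$$

*In particular, for $\lambda=C_0\sigma\rho_N$ and every loss $\ell$ that is $L_\ell$-Lipschitz in its first argument, bounded or not,*

$$\mathbb E_{z,\zeta}\big[\ell(\widehat R_z,R_z+\zeta)-\ell(R_z,R_z+\zeta)\big]\le CL_\ell\,\sigma_0^{-2}\sigma\Big(\sqrt{\frac{r(d+L)}N}+\frac{\mu_0\sqrt r\,dL^2}N\Big).\tag{7}$$

**Remarks:**

1. Under (4), the bracket in (7) is at most $C\sqrt{(r+\mu_0L^3)d/N}$. It is at most $C\sqrt{rd/N}$ when $L\le d$ and $N\ge\mu_0^2dL^4$. The corresponding factor in (3) is $\mu\sqrt{a^3b/N}\log^3(Nmn/\delta)$.
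2. Ledent et al. state (3) for the risk itself. The risk does not tend to zero in the presence of noise, so we read (3) as a bound on the difference in (7).
3. For bounded $\mu_0,\mu_1,\omega$ and this choice of $\lambda$, (6) bounds the squared error truncated at $\tau^2$ by $\widetilde O(\sigma(\sigma+\tau)rd/N)$.

### 4.3 The square loss

The mean absolute error in (5) cannot be replaced by the RMSE.

**Theorem 3.** *Let $d\to\infty$, let $\alpha$ be an integer with $\log^2d\le\alpha\le d^{1/20}$, and let $N=\alpha(4d-7)$. There are whitened features with $\mu_0=4$ for which the following holds. Take any noise law satisfying Assumption 2 and any $\lambda$ allowed by Theorem 2 with $\delta=1/d$. Let all entries of $R$ equal a number $S\ge\lambda d^2$, so that $r=\mu_1=1$. Then, with probability tending to one, every solution of (1) satisfies*

$$|\widehat R-R|_1\le C\lambda\qquad\text{and}\qquad|\widehat R-R|_2\ge\lambda\sqrt d/\alpha^6.$$

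For polylogarithmic $\alpha$, the gap is $d^{1/2-o(1)}$. We now modify the estimator to close it.

Call a symmetric matrix $P$ *admissible* if $0\preceq P\preceq I$ and $x_i^\top Px_i\le K$ for all $i$. Define admissible $Q$ in the same way with the $y_j$. With $p=4L$, set

$$\mathcal P_{P,Q}B=B-(I-P)B(I-Q),\qquad\|B\|_\diamond=\|B\|+K^{-1/2}\big(\mathbb E_i\|B^\top x_i\|^p\big)^{1/p}.$$

For a batch $\mathcal I$ of observations, set

$$\Phi_{\mathcal I}(B)=B+\frac1{|\mathcal I|}\sum_{k\in\mathcal I}\big(o_k-x_{i_k}^\top By_{j_k}\big)x_{i_k}y_{j_k}^\top.$$

**Refined estimator:** Split the sample into three parts of size $\lfloor N/3\rfloor$. On the first part, solve (1) with whitened features and $\lambda=C_0\sigma\rho_{\lfloor N/3\rfloor}$, or solve (2) if $\sigma=0$. Call the solution $B_0$.

Divide the second part into $3q$ batches of size $\lfloor N/(9q)\rfloor$, where $q=\lceil3\log_2D\rceil$. For $t=0,\dots,q-1$, take unused batches $\mathcal I_1,\mathcal I_2,\mathcal I_3$ and do the following.

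1. Choose an admissible $Q$ minimizing $\|\Phi_{\mathcal I_1}(B_t)(I-Q)\|$.
2. Choose an admissible $P$ minimizing $\|(I-P)\Phi_{\mathcal I_2}(B_t)Q\|_\diamond$.
3. Set $B_{t+1}=\mathcal P_{P,Q}\Phi_{\mathcal I_3}(B_t)$.

Finally, let $\widetilde B$ be a best rank-$r$ approximation of $\Phi_{\mathcal I}(B_q)$, where $\mathcal I$ is the third part. Output $\widetilde R_{ij}=x_i^\top\widetilde By_j$. The procedure uses $r,K,\sigma,\delta$, and consists of $O(\log D)$ convex programs and one singular value decomposition.

**Theorem 4.** *If $N\ge C\mu_0\mu_1rd\,L\log(2D)$ with $C$ large enough, then with probability at least $1-\delta$,*

$$|\widetilde R-R|_2\le C\sigma\Big(\sqrt{\frac{r(d+L)}N}+\frac{\mu_0\sqrt{\mu_1}\,rdL^2}N\Big).$$

**Remark:** Compared with Yang and Ma (2026), the threshold is linear in $\mu_1r$. There is no dependence on $\kappa$, $m$ or $n$, and no restriction on the noise level. Our threshold has two logarithms of $D$ where theirs has one of $n$, so theirs can be smaller by a logarithm when $\kappa\mu_1r$ is bounded.

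### 4.4 Optimality

**Proposition 5.**

*(a) Suppose $a\ge b$, $r$ divides $a$ and $b$, $a$ divides $m$, and $b$ divides $n$. Let the noise be $N(0,\sigma^2)$. There are whitened features with $\mu_0=1$ such that every estimator has $\mathbb E|\widehat R-R|_1\ge\frac\sigma4\sqrt{rd/N}$ for some realizable $R$ of rank $r$ with $\mu_1\le2$.*

*(b) Suppose $r$ divides $d$ and $r<d$. For each $\sigma_0\in(0,1]$ there is a noiseless instance with $\mu_0=\mu_1=1$ and $\omega=\sigma_0^{-2}$ in which $M_*$ solves (2) with probability at most $N/d^2+N\sigma_0^4/(rd)$.*

Part (a) is a routine application of Assouad's method. It shows that Theorem 4, and Theorem 2 with whitened features, have the optimal leading term up to an absolute constant when $L\le d$. By part (b), problem (2) needs order $\min\{d^2,\sigma_0^{-4}rd\}$ samples.

## 5 Proof strategy

### Background on existing techniques

Let $H=\Sigma_1(\widehat M-M_*)\Sigma_2$ and $H_\perp=(I-P_*)H(I-Q_*)$. A dual certificate of small Euclidean norm controls both $\|H_\perp\|_*$ and the error on the sample. This principle is familiar from inverse problems (Burger and Osher 2004). The dimensional loss occurs in passing from the sample to the whole matrix, which is usually done through the Frobenius norm. By Theorem 3, that route cannot give the optimal rate.

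### Passing to unseen entries in the mean absolute error

We compare the empirical and true mean *absolute* errors instead. The contraction principle reduces this to a linear problem involving a Rademacher sum $Z$, which we split as

$$\langle Z,H\rangle=\langle\mathcal P_{P_*,Q_*}Z,H\rangle+\langle Z,H_\perp\rangle.$$

By incoherence, the predictions of $\mathcal P_{P_*,Q_*}Z$ are small entrywise. The first term is therefore a small multiple of the mean absolute error, and can be absorbed. This use of contraction comes from work on embedding subspaces of $L^1$ (Talagrand 1990; Cohen and Peng 2015). The second term extends it from a subspace to all matrices.

We build the certificate by golfing with the row and column norms of Chen (2015), using $O(\log K)$ rounds as in Ding and Chen (2020). Replacing maxima over entries by moments of order $L$ removes $m$ and $n$.

### The square loss

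An error concentrated on one row and vanishing at that row's observed entries is almost invisible to (1). Krahmer and Stöger (2021) excite such a direction with adversarial noise. We tie it, through one feature, to a small finite-sample bias of least squares on the other rows, so that the estimator selects it under any noise.

The refinement repairs such rows with fresh samples. For MC, fresh-sample iterations appear in Jain and Netrapalli (2015), and completing most entries before repairing the rest appears in Kelner et al. (2023). Our admissible matrices take the place of estimated singular subspaces, so no spectral gap is needed.

## 6 Conclusion and future directions

With whitened features, nuclear norm regularized IMC attains the minimax mean absolute error near the exact recovery threshold. Its RMSE can be polynomially worse, and a short refinement corrects this. We have not removed the second logarithm from the thresholds. It also remains open at which sample size the unrefined estimator becomes optimal in RMSE.

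## References

- Bandeira, Boedihardjo, van Handel (2023). Matrix concentration inequalities and free probability. arXiv:2108.06312.
- Burger, Osher (2004). Convergence rates of convex variational regularization. *Inverse Problems*.
- Candès, Plan (2010). Matrix completion with noise. *Proc. IEEE*.
- Chen (2015). Incoherence-optimal matrix completion. *IEEE Trans. Inf. Theory*.
- Chen, Chi, Fan, Ma, Yan (2020). Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization. arXiv:1902.07698.
- Chen, Gittens, Tropp (2012). The masked sample covariance estimator. arXiv:1109.1637.
- Chen, Li, Ma (2022). Nonconvex matrix completion with linearly parameterized factors. *JMLR*.
- Chiang, Hsieh, Dhillon (2015). Matrix completion with noisy side information. *NeurIPS*.
- Cohen, Peng (2015). $\ell_p$ row sampling by Lewis weights. *STOC*.
- Ding, Chen (2020). Leave-one-out approach for matrix completion: primal and dual analysis. *IEEE Trans. Inf. Theory*.
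- Gross (2011). Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*.
- Hariri (2026). Optimal matrix completion. arXiv:2611.40571.
- Jain, Netrapalli (2015). Fast exact matrix completion with finite samples. *COLT*.
- Kelner, Li, Liu, Sidford, Tian (2023). Matrix completion in almost-verification time. *FOCS*.
- Krahmer, Stöger (2021). On the convex geometry of blind deconvolution and matrix completion. *Comm. Pure Appl. Math.*
- Ledent, Alves, Lei, Guermeur, Kloft (2023). Generalization bounds for inductive matrix completion in low-noise settings. *AAAI*; arXiv:2212.08339.
- Ledent, Alves, Lei, Kloft (2021). Fine-grained generalization analysis of inductive matrix completion. *NeurIPS*.
- Ledoux, Talagrand (1991). *Probability in Banach Spaces*. Springer.
- Liu, Weng (2024). Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.
- Negahban, Wainwright (2012). Restricted strong convexity and weighted matrix completion. arXiv:1009.2118.
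- Recht (2011). A simpler approach to matrix completion. *JMLR*.
- Talagrand (1990). Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. AMS*.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Xu, Jin, Zhou (2013). Speedup matrix completion with side information. *NeurIPS*.
- Yan, Cao, Tong, Zhang, Lu, Hu, Zhou (2026). Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.
- Yang, Ma (2026). Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189.

## Appendix A. Concentration inequalities and classical results

Throughout, $p=4L\ge8$. We write $[\xi]_q=(\mathbb E|\xi|^q)^{1/q}$ for moments over the training sample, and keep $|\cdot|_q$ for moments over a fresh draw. By Markov's inequality, $|\xi|\le e[\xi]_p$ except with probability $e^{-p}$.

An event is *negligible* if its probability is at most $10e^{-p}$. Each of Theorems 1, 2 and 4 discards fewer than $100D$ negligible events. Their total probability is at most $\delta$, because $e^{-p}=(\delta/2D)^4\le\delta/(1024D)$.

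**Proposition A.1** (Chen, Gittens and Tropp 2012, Theorem A.1, after symmetrization and dilation). *Let $S_k$ be independent random matrices with dimensions at most $e^p$, and let $w^2=\max\{\|\sum\mathbb ES_kS_k^\top\|,\|\sum\mathbb ES_k^\top S_k\|\}$. Then*

$$\Big[\big\|\textstyle\sum(S_k-\mathbb ES_k)\big\|\Big]_p\le C\sqrt p\,w+Cp\big[\max_k\|S_k\|\big]_p.$$

*If the $S_k$ are positive semidefinite, then*

$$\Big[\big\|\textstyle\sum S_k\big\|\Big]_{p/2}\le C\big\|\sum\mathbb ES_k\big\|+Cp\big[\max_k\|S_k\|\big]_{p/2}.$$

**Proposition A.2** (Symmetrization and contraction; Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12). *Let $\psi$ be 1-Lipschitz with $\psi(0)=0$, let $\mathcal F$ be a bounded class of functions of $z$, and let $\eta_k$ be independent random signs. Then*

$$\Big[\sup_{f\in\mathcal F}\Big|\tfrac1N\textstyle\sum_k\psi(f(z_k))-\mathbb E\psi(f(z))\Big|\Big]_p\le4\Big[\sup_{f\in\mathcal F}\Big|\tfrac1N\sum_k\eta_kf(z_k)\Big|\Big]_p.$$

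**Proposition A.3** (Bandeira, Boedihardjo and van Handel 2023, Corollary 2.2 and Lemma 2.5). *Let $A_k\in\mathbb R^{a\times b}$ be fixed and let $g_k$ be independent standard Gaussians. Put $w^2=\max\{\|\sum A_kA_k^\top\|,\|\sum A_k^\top A_k\|\}$ and $v^2=\sup_{\|B\|_F\le1}\sum\langle A_k,B\rangle^2$. Then*

$$\mathbb E\big\|\textstyle\sum g_kA_k\big\|\le C\big(w+v\log^{3/2}(2d)\big).$$

**Proposition A.4** (Talagrand's comparison inequality; Vershynin 2018, Section 8.6). *Suppose $\mathbb Ee^{\langle t,\xi\rangle}\le e^{\sigma^2\|t\|^2/2}$ for all $t\in\mathbb R^N$. Let $T\subset\mathbb R^N$ be bounded and let $g$ be a standard Gaussian vector. With probability at least $1-2e^{-p}$,*

$$\sup_{t\in T}|\langle t,\xi\rangle|\le C\sigma\Big(\mathbb E\sup_{t\in T}|\langle t,g\rangle|+\sqrt p\,\sup_{t\in T}\|t\|\Big).$$

## Appendix B. First consequences of the assumptions

Put $A_z=x_iy_j^\top$. We identify $B\in\mathbb R^{a\times b}$ with the function $B(z)=\langle A_z,B\rangle$. Since $i$ and $j$ are independent,

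$$\mathbb EB(z)A_z=B,\qquad\langle B,H\rangle=\mathbb EB(z)H(z),\qquad|B|_2=\|B\|_F.$$

On $\mathbb R^N$ we use $\langle u,v\rangle_N=\frac1N\sum u_kv_k$ and its norm $|\cdot|_N$. Inside these, a function stands for its vector of sampled values. We abbreviate $\mathcal P_*=\mathcal P_{P_*,Q_*}$, so that $H=\mathcal P_*H+H_\perp$.

For a random variable $\eta$ defined jointly with $z$, define the norm

$$|\eta|_\star=\max\Big\{\frac{|\eta|_p}K,\ \frac{\big|\mathbb E[\eta^2\mid i]^{1/2}\big|_p}{\sqrt K},\ \frac{\big|\mathbb E[\eta^2\mid j]^{1/2}\big|_p}{\sqrt K}\Big\}.$$

For $\eta=B(z)$, the two conditional expectations are $\|B^\top x_i\|^2$ and $\|By_j\|^2$. In particular, $|\Gamma|_\star\le\omega$ and $1\le s\le\omega\sqrt K$.

**Lemma B.1.** *For all $B,H\in\mathbb R^{a\times b}$:*

*(a) $|H|_\infty\le D^2|H|_1$ and $|\langle B,H\rangle|\le2|B|_p|H|_1$;*

*(b) $\|M_*+\Sigma_1^{-1}H\Sigma_2^{-1}\|_*\ge\|M_*\|_*+\langle\Gamma,H\rangle+\|H_\perp\|_*$.*

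*Proof.* (a) The first claim follows from $|H|_\infty^2\le D^2|H|_2^2\le D^2|H|_\infty|H|_1$. Hölder's inequality then gives

$$|\langle B,H\rangle|\le|B|_p|H|_\infty^{1/p}|H|_1^{1-1/p}\le D^{2/p}|B|_p|H|_1,$$

and $D^{2/p}\le2$.

(b) Let $\Delta=\Sigma_1^{-1}H\Sigma_2^{-1}$ and $\Delta'=(I-UU^\top)\Delta(I-VV^\top)$. The subgradient inequality gives $\|M_*+\Delta\|_*\ge\|M_*\|_*+\langle UV^\top,\Delta\rangle+\|\Delta'\|_*$, and the middle term equals $\langle\Gamma,H\rangle$. Since $(I-P_*)\Sigma_1U=0$ and $(I-Q_*)\Sigma_2V=0$, we have $H_\perp=(I-P_*)\Sigma_1\Delta'\Sigma_2(I-Q_*)$. Hence $\|H_\perp\|_*\le\|\Delta'\|_*$. ∎

## Appendix C. Main technical lemmas

**Lemma C.1.** *Suppose that for all $H$,*

$$|H|_1\le2|H|_N+s^{-1}\|H_\perp\|_*,\tag{C.1}$$

$$|\langle\Gamma,H\rangle|\le Cs|H|_N+\tfrac18\|H_\perp\|_*.\tag{C.2}$$

*Then, in the absence of noise, $M_*$ is the unique solution of (2). Suppose also that for all $H$,*

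$$\langle\zeta,H\rangle_N\le\lambda s|H|_N+\tfrac\lambda2\|H_\perp\|_*.\tag{C.3}$$

*Then for every solution of (1), the error $H=\Sigma_1(\widehat M-M_*)\Sigma_2$ satisfies*

$$|H|_N+|H|_1+s^{-1}\|H_\perp\|_*\le C\lambda s.$$

*Proof.* The error $H$ of a solution of (2) has $|H|_N=0$, and $\langle\Gamma,H\rangle+\|H_\perp\|_*\le0$ by Lemma B.1(b). So (C.2) gives $H_\perp=0$, and then (C.1) gives $H=0$.

For (1), comparing the objective at $\widehat M$ and at $M_*$ gives

$$\tfrac12|H|_N^2+\lambda\big(\langle\Gamma,H\rangle+\|H_\perp\|_*\big)\le\langle\zeta,H\rangle_N.$$

With (C.2) and (C.3), this yields $\frac12|H|_N^2+\frac38\lambda\|H_\perp\|_*\le C\lambda s|H|_N$. Hence $|H|_N\le C\lambda s$ and $\|H_\perp\|_*\le C\lambda s^2$. Now apply (C.1). ∎

**Lemma C.2.** *Under (4), inequalities (C.1) and (C.2) hold for all $H$, outside at most $10D$ negligible events.*

The proof is in Appendix H.

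**Lemma C.3.** *Let $\Pi$ be an orthogonal projection of $\mathbb R^N$ that depends only on $z_1,\dots,z_N$. Outside a negligible event,*

$$|\Pi\zeta|_N\le C\sigma\sqrt{\frac{\operatorname{rank}\Pi+p}N},\qquad\Big\|\frac1N\sum_k(\Pi\zeta)_kA_{z_k}\Big\|\le C\sigma\rho_N.$$

*Proof.* Given the positions, $\Pi\zeta$ satisfies the hypothesis of Proposition A.4. Taking $T$ to be the unit ball of the range of $\Pi$ gives the first bound.

For the second, let $v,w$ be the parameters of Proposition A.3 for the matrices $A_{z_k}$. The matrices $A_zA_z^\top$, $A_z^\top A_z$ and $\operatorname{vec}(A_z)\operatorname{vec}(A_z)^\top$ have norm at most $D^2$. Their means are $bI$, $aI$ and $I$. By Proposition A.1, except with probability $3e^{-p}$,

$$w\le C(\sqrt{Nd}+D\sqrt p),\qquad v\le C(\sqrt N+D\sqrt p).$$

Apply Proposition A.4 to $T=\{(u^\top A_{z_k}u')_k:\|u\|=\|u'\|=1\}$, whose radius is at most $v$. With Proposition A.3 we obtain

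$$\Big\|\sum_k(\Pi\zeta)_kA_{z_k}\Big\|\le C\sigma\big(w+v\log^{3/2}(2d)+v\sqrt p\big).$$

This is at most $C\sigma N\rho_N$, because $\log^{3/2}(2d)\le C\min\{\sqrt d,p^{3/2}\}$. ∎

## Appendix D. Proofs of the main results

*Proof of Theorem 1.* Combine Lemmas C.1 and C.2. ∎

*Proof of Theorem 2.* Let $\Pi$ project onto $\{(B(z_k))_k:B_\perp=0\}$, a space of dimension at most $2rd$. For every $H$,

$$\langle\zeta,H\rangle_N=\langle\Pi\zeta,H\rangle_N+\langle(I-\Pi)\zeta,H_\perp\rangle_N.$$

By Lemma C.3, applied to $\Pi$ and to $I-\Pi$, this is at most $C\sigma\rho_N(\sqrt r\,|H|_N+\|H_\perp\|_*)$. Since $s\ge\sqrt r$ and $C_0$ is large, (C.3) holds. Lemmas C.1 and C.2 now give (5), because the error matrix satisfies $H(z)=(\widehat R-R)_z$. The Lipschitz property and $s\le\sigma_0^{-2}\sqrt r$ give (7).

Lemma C.1 and $s\le\omega\sqrt K$ also place the error in the deterministic set

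$$\{H:\ |H|_1+K^{-1/2}\|H_\perp\|_*\le C\lambda s\omega\}.$$

Apply Lemma G.2 below to this set with $\psi(t)=\min\{t^2,\tau|t|\}/(2\tau)$. It bounds the left side of (6) by $|H|_N^2+C\tau\lambda s\omega\sqrt{KDp/N}$, which proves (6). ∎

## Appendix E. Results with the square loss

### E.1 Proof of Theorem 3

**Construction.** Put

$$G=d-2,\qquad m=4G+1,\qquad n=\lceil d/\alpha^5\rceil,\qquad\Lambda=\sqrt{mn}/\alpha^2,$$

so that $N=\alpha m$. There are $2G$ rows of type 1, arranged in $G$ pairs, $2G$ rows of type 2, and one special row.

Let $\phi_l$ equal $+1$ and $-1$ on the two rows of pair $l$, and $0$ elsewhere. Let $f$ equal $1$ on type 1, $-1$ on type 2, and $\Lambda$ on the special row. Take for $X$ a whitened basis of the span of $1,f,\phi_1,\dots,\phi_G$, and take $Y=\sqrt nI_n$. Then $\|x_i\|^2\le m\le4d$ and $\|y_j\|^2=n\le d$. With $f_0=f-\mathbb Ef$,

$$\mathbb Ef=\Lambda/m=O(\alpha^{-9/2}),\qquad|f_0|_2\sim|f|_2\sim\sqrt n/\alpha^2.$$

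By rescaling we may take $\lambda=1$, and then $\sigma/\sqrt N\le d^{-1/2}$. All estimates below hold with probability tending to one. We repeatedly use $d^{-1/2}\le\alpha^{-10}$ and $\log d\le\sqrt\alpha$.

Condition (4) holds for large $d$, so the error of every solution has $|H|_1\le C$ by Theorem 2. By Chernoff's bound, each row is sampled between $\alpha/2$ and $2\alpha$ times, and each column at most $2N/n$ times.

**The objective.** Let $\Pi$ project $\mathbb R^N$ onto the span of the sampled $\phi_l$, and let $\zeta'=(I-\Pi)\zeta$. Up to an additive constant, the objective of (1) at error $H$ is

$$\mathcal F(H)=\tfrac12|\Pi(H-\zeta)|_N^2+\tfrac12|(I-\Pi)H|_N^2-\langle\zeta',H\rangle_N+\|B_*+H\|_*-\|B_*\|_*.$$

Let $\chi_1,\chi_2\in\mathbb R^N$ be the indicators of the samples of each type. For $\nu=1,2$, put $w_\nu=(I-\Pi)\chi_\nu$ and $\pi_\nu=|w_\nu|_N^2$, and let $\pi=\pi_1+\pi_2$. Then $w_2=\chi_2$.

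Suppose pair $l$ has $n_l$ samples, over which $\phi_l$ sums to $S_l$. On those samples, $(w_1)_k=1-\phi_l(i_k)S_l/n_l\in[0,2]$. Off type 1, $w_1$ vanishes. Consequently

$$N\pi_1=\sum_l\big(n_l-S_l^2/n_l\big).$$

Given the $n_l$, the variables $S_l^2/n_l$ are independent, with mean $1$ and variance at most $2$. Chebyshev's inequality therefore gives

$$\pi_1=\tfrac12-\tfrac1{4\alpha}+o(\alpha^{-2}),\qquad\pi_2=\tfrac12+o(\alpha^{-2}).\tag{E.1}$$

**A lower bound when the coefficient of $f$ is small.** Every $H$ has an orthogonal decomposition

$$H(i,j)=\gamma(j)+tf_0(i)+\sum_l\theta_l\phi_l(i)+H_\perp(i,j),\qquad\gamma(j)=\mathbb E_iH(i,j).$$

We claim that, uniformly over $H$ with $|H|_1\le C$ and $|t|\le\alpha^{-5/4}$,

$$\mathcal F(H)\ge-\frac1{2\pi}-o(\alpha^{-2}).\tag{E.2}$$

Let $w=(w_1+w_2)/\pi$. This vector has bounded entries and depends only on the sampled rows. It satisfies $\Pi w=0$, $|w|_N^2=1/\pi$ and $\langle w,1\rangle_N=1$. Here $\Gamma(z)\equiv1$. Expanding $|(I-\Pi)H+w|_N^2\ge0$ and using Lemma B.1(b), we get

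$$\mathcal F(H)\ge-\frac1{2\pi}-\langle w+\zeta',H\rangle_N+\mathbb E\gamma+\|H_\perp\|_*.$$

The functions $\phi_l$ contribute nothing to the inner product. We treat the other three components in turn.

*The component $\gamma$.* We have $\langle w+\zeta',\gamma\rangle_N-\mathbb E\gamma=\mathbb E_j\gamma(j)(u_j-1)$, where $u_j=\frac nN\sum_{k:j_k=j}(w_k+\zeta_k')$. Given the rows, the $w$-part of $u_j$ has mean $1$, variance $O(n/N)$, and independent summands of size $O(n/N)$. Given all positions, the $\zeta'$-part is subgaussian with constant at most $\sigma\sqrt{2n/N}$. Bernstein's inequality and a union bound give

$$\max_j|u_j-1|=O\big(\sqrt{n\log d/d}\big)=O(\alpha^{-9/4}).$$

Since $|\gamma|_1\le|H|_1\le C$, this component contributes $o(\alpha^{-2})$.

*The component $tf_0$.* We have $\langle w,f_0\rangle_N=(\pi_1-\pi_2)/\pi-\mathbb Ef=O(1/\alpha)$. The second moment of $\langle\zeta',f_0\rangle_N$ is at most $\sigma^2|f_0|_2^2/N=O(\alpha^{-9})$. The contribution is therefore $O(|t|/\alpha)=o(\alpha^{-2})$.

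*The component $H_\perp$.* Lemma C.3 gives $\langle\zeta',H_\perp\rangle_N\le\frac12\|H_\perp\|_*$. The vector $\bar y=\mathbb Ey_j$ spans the range of $Q_*$, so

$$\langle w,H_\perp\rangle_N=\langle Z,H_\perp\rangle,\qquad Z=\frac1N\sum_kw_kx_{i_k}(y_{j_k}-\bar y)^\top.$$

Given the rows, the summands are independent and centered, with norm $O(1/\alpha)$. Since $\sum_kx_{i_k}x_{i_k}^\top\preceq2NI$, both matrix variances are $O(m/N)=O(1/\alpha)$. Proposition A.1 gives $\|Z\|=O(\sqrt{\log d/\alpha})=o(1)$. This component is thus absorbed by $\|H_\perp\|_*$, and (E.2) follows.

**A better competitor.** Let $J$ be the set of columns observed in the special row, so that $|J|\le2\alpha$. Put

$$c'=-\frac1{4\pi_1}-\frac1{4\pi_2},\qquad t'=\frac1{4\pi_2}-\frac1{4\pi_1}=O(1/\alpha),$$

$$H^\circ(i,j)=c'+t'f(i)\mathbf 1_{j\notin J},\qquad H'=H^\circ+\sum_l\theta_l'\phi_l,$$

where $\theta'$ is chosen so that $\Pi(H'-\zeta)=0$.

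On the sample, $H^\circ$ is bounded by a constant. It equals $-\chi_1/(2\pi_1)-\chi_2/(2\pi_2)$ except in the columns of $J$, which hold a fraction at most $4\alpha/n=O(\alpha^{-14})$ of the samples. It also depends only on the positions, so $\langle\zeta',H^\circ\rangle_N$ has conditional second moment $O(1/d)$. Hence

$$\tfrac12|(I-\Pi)H'|_N^2-\langle\zeta',H'\rangle_N=\frac1{8\pi_1}+\frac1{8\pi_2}+o(\alpha^{-2}).$$

For the penalty, write $R+H'=(S+h(i))-t'f(i)\mathbf 1_{j\in J}$, where $h=c'+t'f+\sum_l\theta_l'\phi_l$. We have $|\theta_l'|\le C+\max_k|\zeta_k|=O(\sqrt{\alpha\log d})$, so $|h|_2^2=O(d)$. The matrix of a product function $u(i)v(j)$ has nuclear norm $|u|_2|v|_2$. Therefore

$$\begin{aligned}\|B_*+H'\|_*-\|B_*\|_*&\le|S+h|_2-S+|t'|\,|f|_2\sqrt{|J|/n}\\&\le\mathbb Eh+\frac{|h|_2^2}{2S}+O(\alpha^{-5/2})=c'+o(\alpha^{-2}).\end{aligned}$$

Adding the two estimates and using (E.1),

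$$\mathcal F(H')\le-\frac1{2\pi}-\frac{(\pi_1-\pi_2)^2}{8\pi\pi_1\pi_2}+o(\alpha^{-2})=-\frac1{2\pi}-\frac{1+o(1)}{32\alpha^2}.$$

By (E.2), every minimizer has $|t|>\alpha^{-5/4}$. Thus $|H|_2\ge|t|\,|f_0|_2\ge(1-o(1))\sqrt d\,\alpha^{-23/4}$, which exceeds $\sqrt d/\alpha^6$ for large $d$. ∎

### E.2 Proof of Theorem 4

Let $H_t=B_t-B_*$. By Theorem 2 (or Theorem 1 if $\sigma=0$) and Lemma B.1(a),

$$|H_0|_\star\le|H_0|_\infty\le CD^3\sigma\rho_N.$$

Fix a round and condition on the past. For $l=1,2,3$ we have $\Phi_{\mathcal I_l}(B_t)=B_*+Z_l$, where $Z_l$ is the centered sum of Lemma G.1 with $\eta=\zeta-H_t(z)$. Let $\epsilon=\sqrt{KDp/\lfloor N/(9q)\rfloor}$ and $\theta=\epsilon|\eta|_\star$. We apply Lemma G.1 to each batch conditionally on the preceding ones.

*Step 1.* The projection $Q_*$ is admissible and has objective value at most $\|Z_1\|$. Hence $\|B_*(I-Q)\|\le2\|Z_1\|\le C\theta$.

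*Step 2.* Write $\Phi_{\mathcal I_2}(B_t)Q=B_*+E$, where $E=Z_2Q-B_*(I-Q)$. Since $Z_2Q=\mathcal P_{0,Q}Z_2$, parts (a) and (c) of Lemma G.1 give $\|Z_2Q\|_\diamond\le C\theta$. Since $B_*=P_*B_*$, we have $\|x_i^\top B_*(I-Q)\|\le\sqrt K\|B_*(I-Q)\|$. So $\|E\|_\diamond\le C\theta$.

Every admissible $P'$ satisfies $\|P'x_i\|\le\sqrt K$, and hence $\|(I-P')E\|_\diamond\le2\|E\|_\diamond$. Put $W=(I-P)B_*$. Comparing $P$ with $P_*$ gives

$$\|W\|_\diamond\le\|(I-P_*)E\|_\diamond+\|(I-P)E\|_\diamond\le C\theta.$$

*Step 3.* We have $H_{t+1}=\mathcal P_{P,Q}Z_3-F$, where $F=W(I-Q)=WQ_*(I-Q)$. Since $\|Q_*(I-Q)y_j\|\le2\sqrt K$,

$$\|F^\top x_i\|\le\|W^\top x_i\|,\qquad\|Fy_j\|\le2\sqrt K\|W\|,\qquad|F(i,j)|\le2\sqrt K\|W^\top x_i\|.$$

Thus $|F|_\star\le2\|W\|_\diamond$. Together with Lemma G.1(c), this gives

$$|H_{t+1}|_\star\le C\epsilon\big(|H_t|_\star+|\zeta|_\star\big).$$

The sample size ensures $C\epsilon\le1/2$, and Assumption 2 gives $|\zeta|_\star\le C\sigma\sqrt{p/K}$. Since $2^{-q}\le D^{-3}$,

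$$|H_q|_\star\le C\sigma\rho_N+C\sigma p\sqrt{Dq/N}.$$

On the third part of the sample, write $\Phi_{\mathcal I}(B_q)=B_*+Z$. We bound the noise part of $Z$ by Lemma C.3 and the part due to $H_q$ by Lemma G.1(a). Since $q\le Cp$,

$$\|Z\|\le C\sigma\rho_N+C\sqrt{KDp/N}\,|H_q|_\star\le C\sigma\big(\rho_N+\sqrt KDL^2/N\big).$$

Finally, $\widetilde B-B_*$ has rank at most $2r$ and spectral norm at most $2\|Z\|$. Hence $|\widetilde R-R|_2=\|\widetilde B-B_*\|_F\le2\sqrt{2r}\|Z\|$. ∎

## Appendix F. Proof of Proposition 5

(a) Take as features the scaled indicators of $a$ equal groups of rows and $b$ equal groups of columns. Merge the column groups into $r$ equal classes. Let $R$ equal $\Theta_{gl}$ on row group $g$ and column class $l$, where

$$\Theta=t\Theta_0+\gamma\xi,\qquad\xi\in\{\pm1\}^{a\times r},\qquad\gamma=\tfrac\sigma2\sqrt{ar/N},$$

and $\Theta_0$ stacks $a/r$ copies of $I_r$. For $t$ large, all these matrices have rank $r$ and $\mu_1\le2$.

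Two sign patterns differing in one place give sample laws at Kullback–Leibler divergence $2N\gamma^2/(ar\sigma^2)=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Averaging over uniform $\xi$, the expected absolute error at each entry is therefore at least $\gamma/2$.

(b) Let $m=n=a=b=d$, and let $U$ stack $d/r$ copies of $\sqrt{r/d}\,I_r$. Put

$$\Sigma=I-(1-\sigma_0)UU^\top,\qquad X=Y=\sqrt d\,\Sigma,\qquad M_*=UU^\top.$$

Then $x_i=y_i=\sqrt d\,e_i$ and $\Gamma=\sigma_0^{-2}UU^\top$, which gives the stated parameters.

If $M_*$ solves (2), there is a multiplier $W$, supported on the sampled entries, such that $\Sigma W\Sigma$ is a subgradient of the nuclear norm at $M_*$. Thus $W=\sigma_0^{-2}UU^\top+W'$, with $\|W'\|\le1$, $U^\top W'=0$ and $W'U=0$. By Cauchy–Schwarz,

$$\sigma_0^{-4}r^2=\langle W,UU^\top\rangle^2\le(\sigma_0^{-4}r+d)\sum_k[UU^\top]_{z_k}^2.$$

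The last sum has mean $Nr/d^2$, and Markov's inequality gives the claim. ∎

## Appendix G. Concentration results for the sampling operator

**Lemma G.1.** *Let $(z_k,\eta_k)_{k\le\nu}$ be i.i.d. copies of $(z,\eta)$, and suppose $\epsilon:=\sqrt{KDp/\nu}\le1$. Let $\mathcal P=\mathcal P_{P,Q}$ for fixed admissible $P,Q$, and put*

$$Z=\frac1\nu\sum_k\eta_kA_{z_k}-\mathbb E\eta A_z.$$

*Then:*

*(a) $[\,\|Z\|\,]_p\le C\epsilon|\eta|_\star$;*

*(b) $[\,|\mathcal PZ|_p\,]_p\le C\epsilon|\eta|_p$;*

*(c) $[\,|\mathcal PZ|_\star\,]_p\le C\epsilon|\eta|_\star$;*

*(d) $[\,\|\mathcal PZ\|_F\,]_p\le C\epsilon(|\eta|_2+|\eta|_\star)$;*

*(e) $[(\frac1\nu\sum_k\eta_k^2)^{1/2}]_p\le C|\eta|_2+C\min\{|\eta|_\star,\ \epsilon|\eta|_\infty/K\}$.*

*Proof.* We begin with three estimates. First,

$$p\,\nu^{2/p-1}=\frac{(KDp)^{2/p}\epsilon^{2-4/p}}{KD}\le\frac{C\epsilon}{KD}.\tag{G.1}$$

Let $S_k$ be i.i.d. copies of a matrix $S$, and let $w^2=\max\{\|\mathbb ESS^\top\|,\|\mathbb ES^\top S\|\}$. Since $[\max_k\|S_k\|]_p\le\nu^{1/p}[\|S\|]_p$, Proposition A.1 gives

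$$\Big[\big\|\tfrac1\nu\textstyle\sum S_k-\mathbb ES\big\|\Big]_p\le C\epsilon\Big(\dfrac w{\sqrt{KD}}+\dfrac{[\|S\|]_p}{KD}\Big).\tag{G.2}$$

Second, for a unit vector $u$, the weight $\langle u,x_i\rangle^2$ has mean $1$ and is at most $D$. Jensen's inequality with this weight gives

$$\mathbb E\eta^2\langle u,x_i\rangle^2\le\big(D\,\mathbb E\,\mathbb E[\eta^2\mid i]^{p/2}\big)^{2/p}\le2K|\eta|_\star^2.\tag{G.3}$$

The same holds for the $y_j$.

Third, $\mathcal P$ is self-adjoint and $\mathcal PA_z=Px_iy_j^\top+(I-P)x_i(Qy_j)^\top$. Admissibility gives $\|Px_i\|\le\sqrt K$ and $|x_{i'}^\top Px_i|\le K$, and likewise for $Q$. So the symmetric kernel $\mathcal K(z,z')=\langle\mathcal PA_z,A_{z'}\rangle$ satisfies

$$|\mathcal K(z,z')|\le2KD,\qquad\mathbb E_{z'}\mathcal K(z,z')^2=\|\mathcal PA_z\|_F^2\le4KD.\tag{G.4}$$

(a) Apply (G.2) to $S=\eta A_z$. By (G.3), $w^2\le2KD|\eta|_\star^2$. Also $[\|S\|]_p\le KD|\eta|_\star$.

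(b) Let $v(z)=\mathbb E[\eta^2\mid z]$. For fixed $z'$, apply (G.2) to the scalar $S=\eta\,\mathcal K(z,z')$:

$$[(\mathcal PZ)(z')]_p\le C\epsilon\Big(\frac{\mathbb E_z\mathcal K(z,z')^2v(z)}{KD}\Big)^{1/2}+C\epsilon|\eta|_p.$$

By (G.4) and the Schur test, the kernel $\mathcal K^2$ defines an operator of norm at most $4KD$ on $L^{p/2}$. Also $|v|_{p/2}\le|\eta|_p^2$. Taking the $L^p$ norm in $z'$ and using Fubini's theorem proves (b).

(c) Part (b) controls the first term of $|\mathcal PZ|_\star$. For a fixed row feature $x$,

$$x^\top\mathcal PZ=x^\top PZ(I-Q)+x^\top ZQ.$$

The first summand has norm at most $\sqrt K\|Z\|$. For the second, apply (G.2) to $S=\eta\langle x,x_i\rangle Qy_j$. Here $w^2\le2K^2D|\eta|_\star^2$ by (G.3), and $[\|S\|]_p\le K^{3/2}D|\eta|_\star$. Hence $[\|x^\top\mathcal PZ\|]_p\le C\epsilon\sqrt K|\eta|_\star$. Averaging $p$-th powers over the rows controls the second term of $|\mathcal PZ|_\star$. The columns are treated symmetrically.

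(d) Apply (G.2) to $S=\eta\operatorname{vec}(\mathcal PA_z)$, using (G.4) and $K\le D$.

(e) The second part of Proposition A.1 bounds the square of the left side by $C|\eta|_2^2+C\frac p\nu[\max_k\eta_k^2]_{p/2}$. The last moment is at most $\nu^{2/p}K^2|\eta|_\star^2$, and also at most $|\eta|_\infty^2$. Conclude with (G.1) and $K\le D$. ∎

**Lemma G.2.** *Suppose $\epsilon:=\sqrt{KDp/N}\le1$. Fix $T>0$ and a 1-Lipschitz function $\psi$ with $\psi(0)=0$. Outside a negligible event,*

$$\Big|\frac1N\sum_k\psi(H(z_k))-\mathbb E\psi(H(z))\Big|\le C\epsilon T$$

*for all $H$ with $|H|_1+K^{-1/2}\|H_\perp\|_*\le T$.*

*Proof.* Let $Z=\frac1N\sum_k\eta_kA_{z_k}$ with independent random signs $\eta_k$. For $H$ in the given set, Lemma B.1(a) gives

$$|\langle Z,H\rangle|\le|\langle\mathcal P_*Z,H\rangle|+|\langle Z,H_\perp\rangle|\le T\big(2|\mathcal P_*Z|_p+\sqrt K\|Z\|\big).$$

Here $|\eta|_p=1$ and $|\eta|_\star=K^{-1/2}$. By Lemma G.1(a,b), the right side has $[\cdot]_p$ at most $C\epsilon T$. Apply Proposition A.2 and Markov's inequality. ∎

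## Appendix H. Proof of Lemma C.2

**Inequality (C.1).** Use Lemma G.2 with $\psi(t)=|t|$ and $T=1$. By homogeneity and Cauchy–Schwarz, for all $H$,

$$|H|_1\le|H|_N+C\epsilon\big(|H|_1+K^{-1/2}\|H_\perp\|_*\big).$$

Condition (4) gives $C\epsilon\le1/(2\omega)$. Rearranging and using $s\le\omega\sqrt K$ proves (C.1).

**Inequality (C.2).** Let $q=\lceil\log_2(2K)\rceil$. Take disjoint batches $\mathcal I_0,\dots,\mathcal I_q$ with $|\mathcal I_0|=\lfloor N/2\rfloor$ and $|\mathcal I_t|=\lfloor N/(2q)\rfloor$ for $t\ge1$. Put $\epsilon_t=\sqrt{KDp/|\mathcal I_t|}$. Starting from $\Gamma_0=\Gamma$, define

$$Z_t=\frac1{|\mathcal I_t|}\sum_{k\in\mathcal I_t}\Gamma_t(z_k)A_{z_k}-\Gamma_t,\qquad\Gamma_{t+1}=-\mathcal P_*Z_t,$$

$$\beta_t=|\Gamma_t|_\star+\frac{\|\Gamma_t\|_F}s,\qquad h_t^2=\frac1{|\mathcal I_t|}\sum_{k\in\mathcal I_t}\Gamma_t(z_k)^2.$$

Then $\beta_0\le2\omega$ and $|\Gamma|_\infty\le\omega K$. The matrix $\Gamma_t$ is independent of batch $\mathcal I_t$. By Lemma G.1, outside one negligible event for each $t$,

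$$\|Z_t\|+\beta_{t+1}\le C\epsilon_t\beta_t,\qquad h_0\le C(s+\epsilon_0\omega),\qquad h_t\le Cs\beta_t\quad(t\ge1).$$

By (4), $2C\omega\epsilon_0\le1/(32\sqrt q)$, and $C\epsilon_t\le1/2$ for $t\ge1$. Induction gives

$$\|Z_t\|+\beta_{t+1}\le\frac{2^{-t}}{32\sqrt q}\qquad(0\le t\le q).\tag{H.1}$$

For any $H$ we have $-\langle Z_t,H\rangle=\langle\Gamma_{t+1},H\rangle-\langle Z_t,H_\perp\rangle$. Telescoping yields

$$\langle\Gamma,H\rangle=\sum_{t=0}^q\frac1{|\mathcal I_t|}\sum_{k\in\mathcal I_t}\Gamma_t(z_k)H(z_k)-\sum_{t=0}^q\langle Z_t,H_\perp\rangle+\langle\Gamma_{q+1},H\rangle.$$

We bound the three terms in absolute value using (H.1). By Cauchy–Schwarz, the first is at most $\sum_th_t\sqrt{N/|\mathcal I_t|}\,|H|_N\le Cs|H|_N$. The second is at most $\frac1{16}\|H_\perp\|_*$. By Lemma B.1(a) and (C.1), the third is at most

$$2K\beta_{q+1}|H|_1\le\tfrac1{32}|H|_1\le\tfrac1{16}|H|_N+\tfrac1{32}\|H_\perp\|_*.$$

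Summing proves (C.2). We have discarded $q+2\le10D$ negligible events. ∎
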